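# STRONG CONVERGENCE OF VISCOSITY FORWARD-BACKWARD SPLITTING FOR LINEAR AND ODD OPERATORS: A SHARP TEST FOR REGULAR WEIGHTS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward method with a nonexpansive viscosity term and a fixed step size in the classical range. Let the weights $\alpha_n$ tend to $\alpha\in[0,1)$, satisfy $\sum\alpha_n=\infty$, and be regular, a smoothness condition met by power-logarithmic sequences. We prove that, in Hilbert spaces, the method converges strongly for all linear operators, or for all odd operators, if and only if
$$\sum_n\alpha_n\Big(1+\sum_{k\le n}|\alpha_k-\alpha|\Big)^{-2}=\infty .$$
In particular, every such sequence with limit zero admits a linear counterexample. We also give sufficient conditions in $q$-uniformly convex Banach spaces, including non-regular vanishing weights that work for all odd operators.

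*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25.

*Key words and phrases.* Accretive operator, forward-backward splitting, odd mapping, strong convergence, products of contractions.

## 1. Introduction

Let $E$ be a real Banach space, $A$ an $m$-accretive operator on $E$, $B$ an inverse strongly accretive mapping and $T$ a nonexpansive mapping. We consider the problem of finding a point of
$$F=(A+B)^{-1}(0)\cap\operatorname{Fix}(T).$$
Luo [12] added $T$ as a viscosity term to the forward-backward method of Lions and Mercier [11]. With a fixed step $r$, the algorithm is
$$x_{n+1}=\alpha_nTx_n+(1-\alpha_n)Sx_n,\qquad S=(I+rA)^{-1}(I-rB).\tag{1.1}$$
Theorem 3.1 of [12] asserts weak convergence when $F\ne\emptyset$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The first experiment there uses affine operators and $\alpha_n=1/(1000n+1)$. This suggests a question: *for which weights does (1.1) converge in norm whenever the operators are linear?*

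For nonlinear mappings, strong convergence can already fail with a single operator [7]. Linear and odd mappings are the classical exception. Baillon, Bruck and Reich [2] proved strong convergence of the iterates of an odd averaged mapping in a uniformly convex space, which covers constant weights in (1.1). For one linear operator on a Hilbert space, Bauschke and Gao [4] and Bartz, Bauschke and Gao [3] extended this to variable weights. The result of [3], which is the case $S=I$, needs only $\sum\alpha_n(1-\alpha_n)=\infty$. Ando, Miyamoto and Ozawa [1] proved that the product of a decreasing sequence of positive contractions converges strongly. On the negative side, products of three orthogonal projections can diverge in norm, but they must be taken in a specially designed order [9, 10]. None of these results decides the case of two noncommuting operators with a prescribed monotone sequence of weights.

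In this paper, we show that the answer depends on the accumulated deviation of the weights from their limit $\alpha$,
$$\Delta_n=1+\sum_{k=1}^n|\alpha_k-\alpha| .$$
For regular weights (Definition 2.2) with $\sum\alpha_n=\infty$, strong convergence holds for all linear data in Hilbert spaces exactly when $\sum\alpha_n/\Delta_n^2=\infty$. The same condition is exact for odd data. It fails for the weights used in [12]. It holds for $\alpha_n=\frac12+n^{-1/2}(\log n)^\nu$ exactly when $\nu\le\frac12$.

We also treat $q$-uniformly convex spaces. There, for linear data, monotone convergence to $\alpha\in(0,1)$ at the rate $O(n^{-1/2})$ suffices, whatever $q$ is. Moreover, weights that tend to zero through very long constant stretches work for all odd data.

The positive results start from the idea of [2] of bounding $\|x_m+x_{m+h}\|$ from below. What is new is the control of the error caused by shifting the weights. For the negative result we first prescribe a weakly null curve, and then recover two linear operators from a divided-difference kernel. We do not use the weak convergence theorem of [12].

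Section 2 contains definitions and lemmas. Section 3 proves the convergence theorems, the counterexample and the resulting criterion. Section 4 applies them to explicit weights.

## 2. Preliminaries

Let $2\le q<\infty$. The space $E$ is *$q$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^q$. For example, $L_p$ is $\max\{2,p\}$-uniformly convex for $1<p<\infty$. By Xu [13], there is then $\gamma>0$ such that
$$\|\lambda x+(1-\lambda)y\|^q\le\lambda\|x\|^q+(1-\lambda)\|y\|^q-\gamma\lambda(1-\lambda)\|x-y\|^q\tag{2.1}$$
for $x,y\in E$ and $\lambda\in[0,1]$. In a Hilbert space, $q=2$ and $\gamma=1$.

Let $X$ be a random vector with finitely many values. Apply (2.1) to $X$ and $\mathbb EX$, take expectations, use Jensen's inequality, divide by $\lambda$ and let $\lambda\to0$. This gives
$$\gamma\,\mathbb E\|X-\mathbb EX\|^q\le\mathbb E\|X\|^q-\|\mathbb EX\|^q.\tag{2.2}$$

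An operator $A$ is *$m$-accretive* if $\|x-y\|\le\|x-y+t(u-v)\|$ for $u\in Ax$, $v\in Ay$, $t>0$, and $I+tA$ is onto for every $t>0$.

**Definition 2.1.** *Data* for (1.1) consist of an $m$-accretive operator $A$, a nonexpansive mapping $T:E\to E$, a step $r>0$, and a mapping $B:E\to E$ such that $I-r_0B$ is nonexpansive for some $r_0>r$. The data are *odd* if the graphs of $A,B,T$ are symmetric about the origin, and *linear* if these graphs are linear subspaces.

In a Hilbert space, the condition on $B$ says that $B$ is $\beta$-inverse strongly monotone with $r<2\beta$. It also holds under the smoothness and step-size assumptions of [12, Theorem 3.1]. Always $\operatorname{Fix}(S)=(A+B)^{-1}(0)$, and $0\in F$ for odd data.

Throughout, $\alpha_n\in(0,1)$.

**Definition 2.2.** The sequence $\{\alpha_n\}$ is *regular with limit $\alpha\in[0,1)$* if $\alpha_n=\alpha+\sigma\delta(n)$ for large $n$, where $\sigma\in\{-1,1\}$ and $\delta$ is a $C^2$ function on a half-line such that

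(i) $\delta>0$, $\delta'<0$ and $\delta(t)\to0$ as $t\to\infty$;

(ii) $t\delta''(t)/\delta'(t)$ has a finite limit as $t\to\infty$.

Every function $c(t+c')^{-\theta}(\log t)^\nu$ with $c>0$ that tends to zero qualifies.

We use Karamata's theorem [5, Theorem 1.5.11] in the following form. Let $f>0$ be $C^1$ with $tf'/f\to\rho$. Then $f$ is regularly varying of index $\rho$. If $\rho\ge-1$, then $tf(t)/\int_{t_0}^tf\to\rho+1$. If $f$ is integrable, then $tf(t)/\int_t^\infty f\to-(\rho+1)$.

For a sequence generated by (1.1), write
$$R_n=\alpha_nT+(1-\alpha_n)S,\qquad U_{m,M}=R_{M-1}\cdots R_m,\qquad \ell_n=\|Tx_n-Sx_n\| ,$$
with $U_{m,m}=I$. The letter $C$ denotes constants independent of the running indices and variables.

**Lemma 2.3.** *Let $E$ be $q$-uniformly convex, let the data be odd, and let $\sup\alpha_n<1$. Then each $R_n$ is odd and nonexpansive, $\|x_n\|$ is nonincreasing, and*
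$$\sum_n\big(\|x_n-Sx_n\|^q+\alpha_n\ell_n^q+\|x_{n+1}-x_n\|^q\big)<\infty.\tag{2.3}$$
*Moreover, for $m\le M$ and $h\ge1$,*
$$\|U_{m,M}x_{m+h}-x_{M+h}\|\le\sum_{n=m}^{M-1}|\alpha_n-\alpha_{n+h}|\,\ell_{n+h}.\tag{2.4}$$

*Proof.* The mapping $I-rB$ is a proper convex combination of $I$ and $I-r_0B$. Hence $S$ and $R_n$ are odd and nonexpansive. For $y=x-rBx$, (2.1) gives $\|y\|^q\le\|x\|^q-\gamma'\|x-y\|^q$ with some $\gamma'>0$.

Put $z=(I+rA)^{-1}y=Sx$. The resolvent is odd, so $0\in A0$, and accretivity gives $\|z\|\le\|(z+y)/2\|$. By (2.1), $\|z\|^q\le\|y\|^q-\frac\gamma2\|y-z\|^q$. Thus $\|Sx\|^q\le\|x\|^q-\gamma_1\|x-Sx\|^q$ for some $\gamma_1>0$. One more use of (2.1) yields
$$\|x_n\|^q-\|x_{n+1}\|^q\ge(1-\alpha_n)\big(\gamma_1\|x_n-Sx_n\|^q+\gamma\alpha_n\ell_n^q\big).$$
Since $\|x_{n+1}-x_n\|\le\|x_n-Sx_n\|+\alpha_n\ell_n$, we obtain (2.3).

Finally, $\|R_nx_{n+h}-x_{n+h+1}\|=|\alpha_n-\alpha_{n+h}|\ell_{n+h}$, and (2.4) follows by induction on $M$. □

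**Lemma 2.4.** *In the setting of Lemma 2.3, let $\sum\alpha_n=\infty$. Suppose that there are integers $h_j\to\infty$ such that, for every $m$,*
$$\lim_{j\to\infty}\ \inf_{M\ge m}\|U_{m,M}x_{m+h_j}-x_M\|=0.\tag{2.5}$$
*Then $\{x_n\}$ converges strongly to a point of $F$. Condition (2.5) holds, in particular, if*
$$\liminf_{h\to\infty}\ \sup_{m\le M}\|U_{m,M}x_{m+h}-x_{M+h}\|=0.\tag{2.6}$$

*Proof.* Let $L=\lim\|x_n\|$. Since $U_{m,M}$ is odd and nonexpansive,
$$\|x_m+x_{m+h}\|\ge\|x_M+U_{m,M}x_{m+h}\|\ge2L-\|U_{m,M}x_{m+h}-x_M\|.$$
By (2.5) and (2.1) with $\lambda=\frac12$,
$$\limsup_j\|x_m-x_{m+h_j}\|\le\varepsilon_m:=\Big(\frac2\gamma\big(\|x_m\|^q-L^q\big)\Big)^{1/q}.$$
By (2.3), $\|x_{m+h_j}-x_{m'+h_j}\|\to0$ for fixed $m,m'$. Hence $\|x_m-x_{m'}\|\le\varepsilon_m+\varepsilon_{m'}$, and $\{x_n\}$ is Cauchy.

Its limit $z$ satisfies $Sz=z$ by (2.3). Then $\ell_n\to\|Tz-z\|$, and this limit is zero because $\sum\alpha_n=\infty$ and $\sum\alpha_n\ell_n^q<\infty$.

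The last assertion holds because $\|x_{M+h}-x_M\|\to0$ as $M\to\infty$ for each fixed $h$. □

The next lemma is a form of the classical Cayley transform.

**Lemma 2.5.** *Let $y(t),f(t)$ be two families in a Hilbert space $H$. Suppose that the $y(t)$ span a dense subspace and that $\langle f(t),y(s)\rangle+\langle y(t),f(s)\rangle=0$ for all $s,t$. Then there is a linear contraction $V$ such that $S=(I+V)/2$ satisfies*
$$\langle Sx-x,y(t)\rangle=\langle Sx,f(t)\rangle\quad\text{for all }x,t,\qquad \langle Sx,x\rangle>0\quad\text{for }x\ne0.$$

*Proof.* The families $y+f$ and $y-f$ have the same Gram matrix. So there is a partial isometry $V$ with $V(y+f)=y-f$ and $V^*(y-f)=y+f$. Thus $S^*(y-f)=y$, which is the stated identity. It also shows that $S^*$ has dense range, so $S$ is injective. Since $V$ is a contraction, $\langle Sx,x\rangle\ge\|Sx\|^2>0$ for $x\ne0$. □

Let $W$ be the real Sobolev space $W^{2,2}(\mathbb R)$ with the equivalent norm $\|f\|^2=\frac1{256}\int|16f-f''|^2$. Put
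$$\kappa(z)=(1+4|z|)e^{-4|z|},\qquad k_u=\kappa(\cdot-u).$$
The Fourier transform of $\kappa$ is $256/(16+\zeta^2)^2$, so $\langle f,k_u\rangle=f(u)$ for $f\in W$. Hence $\|k_u\|=1$, and $k_u\rightharpoonup0$ as $u\to\infty$.

Let $\dot k_u\in W$ represent the functional $f\mapsto f'(u)$. Its norm does not depend on $u$. Taylor's formula and the Cauchy–Schwarz inequality give
$$\|k_{u+\eta}-k_u-\eta\dot k_u\|\le C|\eta|^{3/2}.\tag{2.7}$$

**Lemma 2.6.** *Let $\xi\in C^1(\mathbb R)$, and let $p=\xi'$ be positive and locally Lipschitz, with $|p'|\le\frac14p(1+p)$ almost everywhere. Define $w_u(u)=0$ and*
$$w_u(v)=\kappa'(v-u)\,\frac{e^{-\xi(v)-v}-e^{-\xi(u)-u}}{e^{-\xi(v)}-e^{-\xi(u)}}\qquad(v\ne u).$$
*Then $w_u\in W$ and $\|w_u\|\le Ce^{-u}\big(1+1/p(u)\big)$, with an absolute constant $C$.*

*Proof.* Fix $u$, and put $p_0=p(u)$, $D(z)=\xi(u+z)-\xi(u)$ and $\chi(D)=1/(e^D-1)$. Since $\kappa'(z)=-16ze^{-4|z|}$,
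$$w_u(u+z)=-16e^{-u}e^{-4|z|}\big(z+\varphi(z)G(z)\big),\tag{2.8}$$
where
$$\varphi(z)=\int_0^1e^{-sz}\,ds,\qquad G(z)=z^2\chi(D(z)).$$
We claim that
$$|G''(z)|\le Ce^{2|z|}(1+1/p_0)\quad\text{almost everywhere}.\tag{2.9}$$

As $|(\log p)'|\le\frac14(1+p)$, any two values of $p$ between $u$ and $u+z$ have ratio at most $\Lambda=e^{(|z|+|D|)/4}$. Therefore
$$|z|D'\le\Lambda|D|,\qquad |z|p_0\le\Lambda|D|.$$
Also $|D''|\le D'+D'^2$. For a $C^2$ function $\psi$,
$$(z^2\psi(D))''=2\psi+4zD'\psi'+z^2D'^2\psi''+z^2D''\psi',$$
and so
$$|(z^2\psi(D))''|\le2|\psi|+C(1+|z|)(1+|D|)^2\Lambda^2\big(|\psi'|+|\psi''|\big).\tag{2.10}$$

**Case 1:** $|D|\ge1$. Here $|\chi|\le2$ and $|\chi'|+|\chi''|\le Ce^{-|D|}$. With $\psi=\chi$, (2.10) gives $|G''|\le Ce^{|z|}$.

**Case 2:** $0<|D|<1$. The function $\psi=\chi-1/D$ is smooth on $[-1,1]$, so (2.10) bounds its contribution by $Ce^{|z|}$. The remaining part of $G$ is $z^2/D=z/Q$, where $Q=D/z=\int_0^1p(u+sz)\,ds$. We have
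$$Q\ge p_0/\Lambda,\qquad |Q'|,\ |D''|\le\Lambda^2p_0(1+p_0),\qquad 2Q'+zQ''=D''.$$
Using $|z|p_0\le\Lambda$, we get
$$\Big|\Big(\frac zQ\Big)''\Big|=\Big|-\frac{D''}{Q^2}+\frac{2zQ'^2}{Q^3}\Big|\le\Lambda^4\Big(1+\frac1{p_0}\Big)+4\Lambda^7\Big(\frac{|z|}{p_0}+\Lambda\Big).$$
Since $\Lambda\le Ce^{|z|/4}$ in this case, (2.9) follows.

The decomposition in Case 2 shows that $G$ is $C^1$ at zero, with $G(0)=0$ and $G'(0)=1/p_0$. Away from zero, $G'$ is locally Lipschitz. Integration therefore gives the bound (2.9) for $G'$ and $G$ as well.

The function $\varphi$ and its derivatives are bounded by $e^{|z|}$. Thus $z+\varphi G$ and its first two derivatives are bounded by $Ce^{3|z|}(1+1/p_0)$. This function vanishes at zero, so its product with $e^{-4|z|}$ is $C^1$. The conclusion follows from (2.8). □

## 3. Main results

### 3.1. Strong convergence theorems

In this subsection, $E$ is $q$-uniformly convex and $x_1\in E$ is arbitrary.

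**Theorem 3.1.** *Let the data be odd, and let $\{\alpha_n\}$ be eventually monotone with limit $\alpha\in(0,1)$. If $\sum\Delta_n^{-q}=\infty$, then the sequence (1.1) converges strongly to a point of $F$.*

*Proof.* Discarding finitely many terms does not affect the hypothesis, so assume that $\{\alpha_n\}$ is monotone. Put $\delta_n=|\alpha_n-\alpha|$. By (2.3), $\sum\ell_n^q<\infty$. The right side of (2.4) is at most
$$\Gamma_h=\sum_{k>h}(\delta_{k-h}-\delta_k)\ell_k .$$
By Lemma 2.4, it suffices to prove that $\liminf\Gamma_h=0$. Suppose instead that $\Gamma_h\ge2\varepsilon>0$ for all $h\ge h_0$.

**Step 1.** We remove the small values of $\ell_k$.

By telescoping, $\sum_{k>h}(\delta_{k-h}-\delta_k)\le\Delta_h$. So the terms with $\ell_k<\varepsilon/\Delta_h$ contribute at most $\varepsilon$ to $\Gamma_h$, and
$$\varepsilon\le\sum_{k>h,\ \ell_k\Delta_h\ge\varepsilon}\delta_{k-h}\ell_k\qquad(h\ge h_0).$$
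Multiply by $\Delta_h^{-q}$ and sum over $h$. With $X_k=\varepsilon/\ell_k$, we obtain
$$\varepsilon\sum_{h\ge h_0}\Delta_h^{-q}\le\sum_{k:\,\ell_k>0}\ell_k\sum_{h=1}^{k-1}\delta_{k-h}\max\{X_k,\Delta_h\}^{-q}.\tag{3.1}$$

**Step 2.** We estimate the inner sum.

Both $\delta_h$ and $\max\{X_k,\Delta_h\}^{-q}$ are nonincreasing in $h$, and $\delta_h=\Delta_h-\Delta_{h-1}$. By the rearrangement inequality, the inner sum is at most
$$\sum_{h\ge1}\delta_h\max\{X_k,\Delta_h\}^{-q}\le\int_0^\infty\max\{X_k,s\}^{-q}\,ds\le2X_k^{1-q}.$$
Hence the right side of (3.1) is at most $2\varepsilon^{1-q}\sum\ell_k^q<\infty$. This contradicts the hypothesis. □

For $|\alpha_n-\alpha|=n^{-\theta}$, Theorem 3.1 requires $\theta\ge1-1/q$. For linear data, the dependence on $q$ can be removed. The proof represents the iterates by Bernoulli trials, a device used for a different purpose in [6].

**Theorem 3.2.** *Let the data be linear, and let $\{\alpha_n\}$ be eventually monotone with limit $\alpha\in(0,1)$. If $|\alpha_n-\alpha|=O(n^{-1/2})$, then the sequence (1.1) converges strongly to a point of $F$.*

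*Proof.* Again assume monotonicity. Put $\delta_n=|\alpha_n-\alpha|$, $d_n=\|x_n\|^q-\|x_{n+1}\|^q$ and $I_i=[2^i,2^{i+1})\cap\mathbb N$. We have $\sum_{n\in I_i}(\delta_n-\delta_{n+h})\le\min\{2^i,h\}\,\delta_{2^i}$, and so
$$s_i(h)^2:=\sum_{n\in I_i}(\alpha_n-\alpha_{n+h})^2\le C\min\{1,h2^{-i}\}.\tag{3.2}$$

**Step 1.** We estimate the effect of a shift on one block.

Let $\{a,\dots,b-1\}\subset I_i$. For $a\le n<b$, choose $Z_n$ independently, equal to $T$ with probability $\alpha_{n+h}$ and to $S$ otherwise. Put $X=Z_{b-1}\cdots Z_ax_{a+h}$. Then $\|X\|\le\|x_{a+h}\|$ and, by linearity, $\mathbb EX=x_{b+h}$.

Let $\rho$ be the density, with respect to these trials, of the trials with probabilities $\alpha_n$. Then $\mathbb E\rho=1$ and $\mathbb E(\rho X)=U_{a,b}x_{a+h}$. The weights are bounded away from $0$ and $1$, and $s_i(h)$ is bounded. Hence
$$\mathbb E(\rho-1)^2=\prod_{n=a}^{b-1}\Big(1+\frac{(\alpha_n-\alpha_{n+h})^2}{\alpha_{n+h}(1-\alpha_{n+h})}\Big)-1\le Cs_i(h)^2.$$
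By Hölder's inequality, $q\ge2$ and (2.2),
$$\|U_{a,b}x_{a+h}-x_{b+h}\|=\big\|\mathbb E\big[(\rho-1)(X-\mathbb EX)\big]\big\|\le Cs_i(h)\Big(\sum_{n\in I_i}d_{n+h}\Big)^{1/q}.$$

**Step 2.** We verify (2.6).

Cut $[m,M)$ at the powers of two. Nonexpansiveness and Step 1 give
$$\|U_{m,M}x_{m+h}-x_{M+h}\|\le\Gamma'_h:=C\sum_{i\ge0}s_i(h)\Big(\sum_{n\in I_i}d_{n+h}\Big)^{1/q}.$$
Let $t_K=\sum_{n\ge K}d_n$, so that $t_K\to0$. The mean of $\sum_{n\in I_i}d_{n+h}$ over $K\le h<2K$ is at most $\min\{1,2^i/K\}\,t_K$. By Jensen's inequality and (3.2),
$$\frac1K\sum_{h=K}^{2K-1}\Gamma'_h\le Ct_K^{1/q}\sum_{i\ge0}\min\{1,K2^{-i}\}^{1/2}\min\{1,2^i/K\}^{1/q}\le Ct_K^{1/q}.$$
Thus $\liminf\Gamma_h'=0$, and Lemma 2.4 applies. □

**Theorem 3.3.** *Let $1=N_1<N_2<\cdots$ be integers with $\log N_{j+1}/\log N_j\to\infty$. Put $\alpha_n=1/(j+1)$ for $N_j\le n<N_{j+1}$. Then $\alpha_n\to0$, $\sum\alpha_n=\infty$, and for all odd data the sequence (1.1) converges strongly to a point of $F$.*

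*Proof.* The assertions about the weights are clear. Fix an integer $\nu\ge q+2$, and put $N=N_j$, $K=N^\nu$ and $K'=K^\nu$. For large $j$ we have $j+1\le N$, $2K\le K'$ and $3K'\le N_{j+1}$.

By (2.3), $\sum_{k=K}^{3K-1}\ell_k^q\le C(j+1)\le CN$. By Hölder's inequality,
$$\frac1K\sum_{h=K}^{2K-1}\sum_{n<N}\ell_{n+h}\le\frac NK\sum_{k=K}^{3K-1}\ell_k\le CN\Big(\frac NK\Big)^{1/q}\to0 .$$
Choose $h_j\in[K,2K)$ for which $\sum_{n<N}\ell_{n+h_j}$ does not exceed this mean. Similarly,
$$\frac1{K'}\sum_{M=K'}^{2K'-1}\|x_{M+h_j}-x_M\|\le\frac{2K}{K'}\sum_{k<3K'}\|x_{k+1}-x_k\|\le CK(K')^{-1/q}\to0 .$$
Choose $M_j\in[K',2K')$ with $\|x_{M_j+h_j}-x_{M_j}\|\to0$.

For $N\le n<M_j$ we have $\alpha_n=\alpha_{n+h_j}$. So (2.4) gives, for each fixed $m$ and large $j$,
$$\|U_{m,M_j}x_{m+h_j}-x_{M_j}\|\le\sum_{n<N}\ell_{n+h_j}+\|x_{M_j+h_j}-x_{M_j}\|\to0.$$
This is (2.5). □

### 3.2. Failure of strong convergence and the sharp test

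**Theorem 3.4.** *Let $\{\alpha_n\}$ be regular with limit $\alpha\in[0,1)$, and suppose that*
$$\sum_n\alpha_n=\infty,\qquad\sum_n\frac{\alpha_n}{\Delta_n^2}<\infty .$$
*Then for each $r>0$ there are linear data on $\ell_2$ with the following property: for every $x_1$ outside a closed hyperplane, the sequence (1.1) has no strongly convergent subsequence. The mappings $S$ and $T$ can be taken firmly nonexpansive, and one can take either $A=0$ or $B=0$.*

*Proof.* The proof has four steps.

**Step 1.** We choose a new time variable.

Let $\delta$ and $\sigma$ be as in Definition 2.2, with $\delta$ defined on $[t_0,\infty)$. The two hypotheses force $\Delta_n\to\infty$. Put
$$a(t)=\alpha+\sigma\delta(t),\qquad\tau(t)=1+\int_{t_0}^t\delta,\qquad u(t)=\log\tau(t).$$
Then $\tau(n)/\Delta_n\to1$ and $u(t)\to\infty$. Set
$$e_1=\frac{t\delta}\tau,\qquad e_2=-\frac{t\delta'}\delta,\qquad e_3=\frac{t\delta''}{\delta'},$$
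and write $\lim e_3=-(1+\theta)$. Since $-\delta'$ is integrable, $\theta\ge0$, and Karamata's theorem gives $e_2\to\theta$. Since $\delta$ is not integrable, $\theta\le1$, and the same theorem gives $e_1\to1-\theta$. In particular,
$$u'=\frac{e_1}t=O(t^{-1}),\qquad u''=-\frac{e_1(e_1+e_2)}{t^2}=O(t^{-2}).\tag{3.3}$$

Define $\xi$ by $\xi(u(t))=-\log\delta(t)$, and let $p=\xi'$. At the point $u(t)$, direct differentiation gives
$$p=\frac{e_2}{e_1}>0,\qquad\frac{p'}{p(1+p)}=\frac{e_1+2e_2+e_3}{e_1+e_2}\longrightarrow0 .$$
Fix $t_1$ such that, for $t\ge t_1$, the last quotient has modulus at most $\frac14$ and $\alpha_n=a(n)$ for integers $n\ge t_1$. Redefine $\xi$ on $(-\infty,u(t_1)]$ as its tangent line at $u(t_1)$. Then Lemma 2.6 applies. From now on, all times are at least $t_1$.

**Step 2.** We construct a weakly null curve and an auxiliary family of vectors.

Let $y(t)=k_{u(t)}$, and let $H$ be the closed span of these vectors in $W$. They are unit vectors and $y(t)\rightharpoonup0$. So $H$ is separable and infinite-dimensional, and we identify it with $\ell_2$. The derivative $\dot y(t)=u'(t)\dot k_{u(t)}$ lies in $H$. By (2.7) and (3.3),
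$$\|y(n+1)-y(n)-\dot y(n)\|=O(n^{-3/2}).\tag{3.4}$$

Let $w(t)$ be the orthogonal projection of $\sigma w_{u(t)}$ onto $H$. Since $\delta=e^{-\xi(u)}$ and $u'=e^{-\xi(u)-u}$, for $s\ne t$ we have
$$\langle w(t),y(s)\rangle=\kappa'\big(u(s)-u(t)\big)\,\frac{u'(s)-u'(t)}{a(s)-a(t)} .$$
For $s=t$ this inner product is zero. Differentiating $\langle y(t),y(s)\rangle=\kappa(u(s)-u(t))$ gives
$$\langle\dot y(t),y(s)\rangle+\langle y(t),\dot y(s)\rangle=\kappa'\big(u(s)-u(t)\big)\big(u'(s)-u'(t)\big).$$
As $\kappa'$ is odd, we conclude that, for all $s,t$,
$$\langle w(t),y(s)\rangle+\langle y(t),w(s)\rangle=0,\tag{3.5}$$
$$\langle\dot y(t),y(s)\rangle+\langle y(t),\dot y(s)\rangle+\big(a(t)-a(s)\big)\langle w(t),y(s)\rangle=0.\tag{3.6}$$

Lemma 2.6 gives $\|w(t)\|\le C(e_1+e_2)/(\tau e_2)$. If $\theta>0$, then $\|w(n)\|\le C/\Delta_n$. If $\theta=0$, then $\tau e_2\sim-t^2\delta'$ is regularly varying of index $1$, so $\|w(n)\|=O(n^{-3/4})$. In both cases,
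$$\sum_n\alpha_n\|w(n)\|^2<\infty.\tag{3.7}$$

**Step 3.** We construct the operators.

Put $f(t)=-\dot y(t)-a(t)w(t)$ and $g(t)=f(t)+w(t)$. By (3.5) and (3.6), both pairs $(y,f)$ and $(y,g)$ satisfy the hypothesis of Lemma 2.5. We obtain firmly nonexpansive linear operators $S,T$ on $H$ with
$$\langle Sx-x,y(t)\rangle=\langle Sx,f(t)\rangle,\qquad\langle Tx-x,y(t)\rangle=\langle Tx,g(t)\rangle.\tag{3.8}$$
Moreover, $\langle R_nx,x\rangle>0$ for $x\ne0$. Thus every $R_n$, and hence every $U_{1,N}$, has dense range.

The operator $S$ has the form required in (1.1). One may take $A=0$ and $B=(I-S)/r$, because $I-2rB=2S-I$ is a contraction. One may also take $B=0$ and the linear maximal monotone operator $A=(S^{-1}-I)/r$.

**Step 4.** We show that the iterates stay correlated with the curve.

Write $y_n=y(n)$. Since $\alpha_ng(n)+(1-\alpha_n)f(n)=-\dot y(n)$ and $g-f=w$, (3.8) gives
$$\begin{aligned}\langle x_{n+1}-x_n,y_n\rangle&=\alpha_n\langle Tx_n,g(n)\rangle+(1-\alpha_n)\langle Sx_n,f(n)\rangle\\&=-\langle x_{n+1},\dot y(n)\rangle+\alpha_n(1-\alpha_n)\langle Tx_n-Sx_n,w(n)\rangle .\end{aligned}$$
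Consequently,
$$\langle x_{n+1},y_{n+1}\rangle-\langle x_n,y_n\rangle=\langle x_{n+1},y_{n+1}-y_n-\dot y(n)\rangle+\alpha_n(1-\alpha_n)\langle Tx_n-Sx_n,w(n)\rangle .$$
By (2.1), $\sum_{n\ge N}\alpha_n(1-\alpha_n)\ell_n^2\le\|x_N\|^2$. Summation and the Cauchy–Schwarz inequality now yield
$$|\langle x_n,y_n\rangle-\langle x_N,y_N\rangle|\le\varepsilon_N\|x_N\|\qquad(n\ge N),\tag{3.9}$$
where
$$\varepsilon_N=\sum_{n\ge N}\|y_{n+1}-y_n-\dot y(n)\|+\Big(\sum_{n\ge N}\alpha_n\|w(n)\|^2\Big)^{1/2}.$$
By (3.4) and (3.7), $\varepsilon_N\to0$. Therefore
$$\Phi(x_1)=\lim_n\langle x_n,y_n\rangle$$
exists and is a bounded linear functional of $x_1$.

Choose $N$ with $\varepsilon_N<\frac14$. By Step 3, some $x_1$ satisfies $\|x_N-y_N\|<\frac14$. For this point, (3.9) gives $\Phi(x_1)\ge\frac34-\frac5{16}>0$. So $\ker\Phi$ is a closed hyperplane.

If a subsequence of $\{x_n\}$ converges strongly, then $y_n\rightharpoonup0$ forces $\Phi(x_1)=0$. This completes the proof. □

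**Corollary 3.5.** *Let $\{\alpha_n\}$ be regular with limit $\alpha\in[0,1)$, and let $\sum\alpha_n=\infty$. The following are equivalent.*

(i) *The sequence (1.1) converges strongly to a point of $F$ for all odd data and all starting points in every $2$-uniformly convex space.*

(ii) *The sequence (1.1) converges strongly for all linear data and all starting points in $\ell_2$.*

(iii) $\displaystyle\sum_n\alpha_n/\Delta_n^2=\infty$.

*If $\alpha=0$, all three statements are false.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.4. If $\alpha=0$, then $\alpha_n=\Delta_n-\Delta_{n-1}$, so
$$\sum_n\alpha_n/\Delta_n^2\le\int_1^\infty s^{-2}\,ds=1.$$
Thus (iii) implies $\alpha>0$ and $\sum\Delta_n^{-2}=\infty$. Theorem 3.1 then gives (i). □

## 4. Examples

In finite dimensions weak and strong convergence coincide, so we illustrate the results with explicit weights rather than with computations. Formulas for $\alpha_n$ are understood for large $n$.

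**Example 4.1.** The weights $\alpha_n=1/(1000n+1)$ of [12] are regular with limit zero and have divergent sum. The same is true of $n^{-\theta}$ for $0<\theta\le1$, of $1/\log n$ and of $1/(n\log n)$. For each of them, Corollary 3.5 gives linear data on $\ell_2$ for which strong convergence fails. The weak conclusion in [12, Theorem 3.1] therefore cannot be replaced by a strong one, even for bounded linear operators.

**Example 4.2.** Let $\alpha_n=\frac12+n^{-\theta}(\log n)^\nu$ with $0<\theta<1$. Then $\Delta_n$ has order $n^{1-\theta}(\log n)^\nu$. Strong convergence holds for all linear data in Hilbert spaces, or for all odd data, exactly when
$$\theta>\tfrac12,\qquad\text{or}\qquad\theta=\tfrac12\ \text{ and }\ \nu\le\tfrac12 .$$
If $\nu=0$ and $\theta\ge\frac12$, Theorem 3.2 gives strong convergence for linear data in every $L_p$ with $1<p<\infty$. The exponent $\frac12$ cannot be lowered for this class of spaces, since it contains $L_2$.

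**Example 4.3.** Take $N_j=2^{j!}$ for $j\ge2$ in Theorem 3.3. The resulting weights decrease to zero and satisfy the conditions of [12]. They give strong convergence for all odd data in every $q$-uniformly convex space, although $\sum\alpha_n/\Delta_n^2\le1$. So regularity cannot be replaced by monotonicity in Corollary 3.5.

We do not obtain an exact criterion for arbitrary monotone weights, nor for a fixed space $L_p$ with $p\ne2$.

## References

[1] H. Ando, Y. Miyamoto and N. Ozawa, *Proof of the Paszkiewicz conjecture about a product of positive contractions*, arXiv:2405.10770.

[2] J. B. Baillon, R. E. Bruck and S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math. **4** (1978), 1–9.

[3] S. Bartz, H. H. Bauschke and Y. Gao, *Baillon-Bruck-Reich revisited: divergent-series parameters and strong convergence in the linear case*, arXiv:2512.22817.

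[4] H. H. Bauschke and Y. Gao, *On a result by Baillon, Bruck, and Reich*, arXiv:2404.04402.

[5] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[6] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

[7] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86; see also [8].

[8] H. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[9] E. Kopecká and V. Müller, *A product of three projections*, Studia Math. **223** (2014), 175–186.

[10] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math. **219** (2017), 271–286.

[11] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. **16** (1979), 964–979.

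[12] Y. Luo, *Weak and strong convergence results of forward-backward splitting methods for solving inclusion problems in Banach spaces*, J. Nonlinear Convex Anal. **21** (2020), 341–353.

[13] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
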